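# Optimal Black-Box Improvement of Primitive-Recursive Superpredictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PR-superpredictor is a computable predictor of binary sequences with sublinear regret against each primitive-recursive (PR) forecaster. We ask how far its regret can be lowered by a primitive-recursive procedure that calls it as a subroutine, and we determine the answer up to constant factors.

One fixed procedure turns regret $O(\sqrt{N\,d(N)})$ into regret $O(\sqrt{N\,d(\log S)})$ against PR forecasters with circuits of size $S=S(N)\ge N$. Every PR-superpredictor, however slowly it converges, therefore yields regret $o(\sqrt{N\log N})$ against those with polynomial-size circuits. It also yields excess loss $O(\sqrt{N\log N})$ on nonstationary hidden Markov sources with PR parameters.

A matching lower bound holds even if the procedure is chosen after the superpredictor. Against unrestricted forecasters no improvement is possible in general, so regret rates form a strict hierarchy under primitive-recursive reducibility. Finally, there is a superpredictor with the optimal regret $O(\sqrt N)$ from which no enumeration of its experts can be recovered primitive recursively.

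**Index Terms:** Universal prediction, individual sequences, regret, primitive-recursive reducibility, list decoding.

## I. Introduction

In individual-sequence prediction, a predictor is judged by its regret: its excess loss over a rule from a reference class. Feder, Merhav, and Gutman [2] treated finite-state rules, and exponential weighting [3] handles any countable class. Leshem [1] recently took the primitive-recursive forecasters as the reference class. He called a computable predictor with sublinear regret against each of them a *PR-superpredictor*, constructed one with regret $O(\sqrt N)$, and proved that none is primitive recursive.

The construction delivers much more than the definition requires. It has the optimal rate, whereas the definition permits arbitrarily slow convergence. It also uses a universal function for the experts, which the definition does not mention. Since a superpredictor lies outside primitive recursion, we can treat it as an oracle in the sense of Kleene [4] and Axt [5] and ask whether these differences matter. *Given an arbitrary PR-superpredictor as a subroutine, what regret can a primitive-recursive procedure attain? Can it recover an enumeration of the experts?*

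Earlier results suggest that everything should be recoverable. Weak PAC learners can be boosted to strong ones [6]. Bārzdiņš and Freivalds [7] showed that a class can be predicted with finitely many errors exactly when it lies in an effectively enumerable class. Closest to our question is a theorem of Kalociński and Steifer [8] on online classification with adversarial instances from $\mathbb N$. There, a computable learner with sublinear regret yields an effective enumeration containing the hypothesis class. Exponential weighting over that enumeration then has regret $O(\sqrt N)$ against each hypothesis.

Sequence prediction behaves differently, because any question put to the predictor must be written into the sequence, and writing it takes rounds. The table gives examples of the best regret that can be guaranteed. Here $1/2\le\beta<1$ and $0<\theta<1$.

| Regret of the subroutine | Against polynomial-size circuits | Against memory $N^\theta$ | Against all PR forecasters |
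|---|---|---|---|
| $o(N)$ | $o(\sqrt{N\log N})$ | $o(N^{(1+\theta)/2})$ | $o(N)$ |
| $N^\beta$ | $\sqrt N(\log N)^{\beta-1/2}$ | $N^{1/2+\theta(\beta-1/2)}$ | $N^\beta$ |
| $\sqrt{N\log N}$ | $\sqrt{N\log\log N}$ | $\sqrt{N\log N}$ | $\sqrt{N\log N}$ |

The subroutine is needed in every column. Without it, regret is linear already against some PR forecaster that depends only on time [1, Lemma IV.2].

We prove four results.

1. A single PR procedure converts regret $O(\sqrt{Nd(N)})$ into regret $O(\sqrt{Nd(\log S)})$ against PR forecasters of circuit size $S$. It is given neither $d$ nor $S$ (Theorem IV.2).
2. After this conversion, every PR-superpredictor satisfies the hidden Markov bound that [1] proves for one particular mixture (Corollary IV.3).
3. The conversion is optimal for every computable $d$ and every memory bound. Lowering the regret by an unbounded factor against all PR forecasters is impossible in general (Theorem V.4 and Corollary V.5).
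4. Even at the rate $O(\sqrt N)$, a superpredictor need not provide an enumeration of the PR sequences (Corollary V.7).

Several ingredients are borrowed. Recovering a function from a predictor for its encoding is a standard method in pseudorandomness [9], and Monin and Nies [10] use list decoding to obtain short lists from oracles. Regret lower bounds through Rademacher averages and Sudakov minoration are due to Cesa-Bianchi and Lugosi [11]. Our diagonalization merges several oracles into one that serves all of them. Greenberg, Miller, and Nies use this device for compression functions [13, Prop. 2.5]. The additional difficulty here is that the defeating forecaster must be primitive recursive, so it cannot simulate the oracle that it defeats.

Section II gives the definitions. Section III extracts short lists from a superpredictor, and Section IV turns them into a better predictor. Section V proves optimality and the separations. Sections VI and VII discuss scope and conclude. Two proofs are completed in the appendices.

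## II. Predictors, Reductions, and Catalogs

### A. Regret and reducibility

A predictor is a map $Q:2^{<\omega}\to[0,1]$. Its loss on $X\in2^\omega$ and its regret against $R$ are
$$
L_N(Q,X)=\sum_{t<N}\bigl|Q(X_0^{t-1})-X_t\bigr|,\qquad
\operatorname{Reg}_N(Q,R,X)=L_N(Q,X)-L_N(R,X).
$$
We use the same notation for strings of length $N$. As in [1], $\mathcal Q_{\rm PR}^{\rm rat}$ is the class of rational-valued PR forecasters, and $\mathcal P_{\rm PR}$ is its $\{0,1\}$-valued subclass. A computable $Q$ is a PR-superpredictor if $\limsup_N\operatorname{Reg}_N(Q,R,X)/N\le0$ for all $R\in\mathcal Q_{\rm PR}^{\rm rat}$ and all $X$.

We write $\log$ for the binary logarithm and put $\mathbb D=\{1,2,4,\dots\}$. For $N\in\mathbb D$ with $N\ge2$, the *epoch* $I_N$ consists of the rounds $N/2,\dots,N-1$.

**Definition II.1 (Gauge).** A gauge is a nondecreasing function $d$ from positive integers to positive integers with $d(2n)\le2d(n)$ and $d(n)=o(n)$. Real arguments are rounded up. A predictor $Q$ *has gauge $d$* if
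$$
\operatorname{Reg}_N(Q,R,X)\le O\bigl(\sqrt{N\,d(N)}\bigr)
$$
for all $R\in\mathcal Q_{\rm PR}^{\rm rat}$ and all $X$. The constant may depend on both $R$ and $X$.

Regret $O(N^\beta)$ corresponds to $d(n)=\lceil n^{2\beta-1}\rceil$, and the mixture of [1] has gauge $1$. Every gauge satisfies $d(cn)=O(d(n))$ for fixed $c$.

**Definition II.2 (Reduction).** A *PR functional* $\Phi$ is a primitive-recursive scheme with one additional function symbol. We write $\Phi^g$ when this symbol is interpreted as $g$, and say that $\Phi^g$ is *PR in $g$*. When a forecast is expected, the output is read as a rational and clipped to $[0,1]$.

Real-valued predictors are accessed through rational approximations. Approximating the forecast after $\sigma$ to within $2^{-|\sigma|-1}$ changes every cumulative loss by less than $1$. We may therefore take all predictors to be rational-valued.

### B. Circuit size and memory

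For $N\in\mathbb D$ with $N\ge2$, an *$N$-circuit* is a Boolean circuit of fan-in two. It reads a history $\sigma$ with $|\sigma|\in I_N$, padded to $N$ bits as $\sigma10\cdots0$. Its output is an integer $v$ in binary, which represents the forecast $\min\{1,v/N\}$.

**Definition II.3 (Circuit exponent).** Let $S_R(N)$ be the least size of an $N$-circuit that is within $1/N$ of $R$ on all these histories. For every integer $N\ge2$, put
$$
b_R(N)=\log\bigl(N+\max\{S_R(M):M\in\mathbb D,\ 2\le M<2N\}\bigr).
$$

**Definition II.4 (Memory).** A *memory bound* is a nondecreasing PR function $m$ with $m(t)\le t$ and $m(t)\le2m(\lfloor t/2\rfloor)+2$. A forecaster *has memory $m$* if its value at $\sigma$ depends only on $|\sigma|$ and the last $m(|\sigma|)$ symbols.

Examples are $m=0$, $m(t)=\lfloor t^\theta\rfloor$, and the unrestricted case $m(t)=t$. Table lookup gives
$$
b_R(N)=O(m(N)+\log N)\quad\text{if $R$ has memory $m$.}\tag{1}
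$$
In particular, $b_R(N)=O(N)$ for every $R$.

### C. Catalogs

**Definition II.5 (Catalog).** A catalog is a family $C=(C_n)_{n\in\mathbb D}$, where the *level* $C_n$ is a list of $2^n$ binary words of length $2^n$. Repetitions are allowed. For $f\in2^\omega$, let $\operatorname{rk}_n(f)$ be the first position of $f_0^{2^n-1}$ in $C_n$, counted from $1$, or $\infty$ if that word is absent.

The catalog is *sublinear* if $\log\operatorname{rk}_n(f)=o(n)$ for every PR binary sequence $f$. It *has gauge $d$* if $\log\operatorname{rk}_n(f)=O(d(n))$ as $n\to\infty$ for every such $f$.

### D. Two estimates for random words

Let $\operatorname{dist}$ denote Hamming distance, and let $U$ be uniform on $\{0,1\}^T$. Hoeffding's inequality gives, for each word $v$,
$$
\Pr\{\operatorname{dist}(v,U)<T/4\}\le e^{-T/8}.\tag{2}
$$

**Lemma II.6.** There is a rational constant $\kappa>0$ with the following property. If $v_1,\dots,v_K\in\{0,1\}^T$ have pairwise distances at least $T/4$, then
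$$
\mathbb E\max_i\bigl(T/2-\operatorname{dist}(v_i,U)\bigr)\ge\kappa\sqrt{T\log K}.
$$
For arbitrary words, the expectation is nonnegative.

*Proof.* We use Talagrand's Sudakov minoration [12, Thm. 2.7]. It states that if vectors $y_1,\dots,y_K$ have pairwise Euclidean distances at least $a$ and supremum norms at most $b$, then for independent uniform signs $\varepsilon_j$,
$$
\mathbb E\max_i\sum_jy_{i,j}\varepsilon_j\ge c\min\{a\sqrt{\ln K},\,a^2/b\},
$$
where $c>0$ is absolute. Take $y_{i,j}=v_{i,j}-1/2$, $\varepsilon_j=2U_j-1$, $a=\sqrt T/2$, and $b=1/2$, and note that $\log K\le T$. The last assertion holds because each term in the maximum has mean zero. ∎

## III. From Regret to Short Lists

We associate a test predictor with every sequence $f$. At horizon $128n$ it depends on $2^n$ bits of $f$. This exponential gap produces the logarithm in our main bound.

For $n\in\mathbb D$, identify $\{0,1\}^{4n}$ with the field of order $2^{4n}$, using the first irreducible polynomial of degree $4n$. A word $w$ of length $2^n$ defines the polynomial $p_w(z)=\sum_{j<2^n}w_jz^j$. By (2), greedy selection gives a code
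$$
G_n:\{0,1\}^{4n}\to\{0,1\}^{60n}
$$
with minimum distance at least $15n$.

The predictor $P_f$ outputs $0$ before round $64$. In the epoch $I_{128n}$, it outputs $0$ for the first $4n$ rounds and reads the symbols of those rounds as a field element $z$. In the remaining $60n$ rounds it outputs the bits of $G_n(p_w(z))$, where $w=f_0^{2^n-1}$.

If $f$ is PR, then $P_f\in\mathcal P_{\rm PR}$. The forecasts of $P_f$ before round $128n$ depend on $f$ only through $w$, so we also denote them by $P_w$.

**Lemma III.1.** Let $Q$ be any predictor, $1\le k\le n$, and $|\sigma|\le n$. Among any $2^k$ distinct words of length $2^n$ there is a word $w$ such that
$$
\operatorname{Reg}_{128n}(Q,P_w,x)\ge\kappa\sqrt{kn}-|\sigma|
$$
for some extension $x$ of $\sigma$ of length $128n$.

*Proof.* Let $x=\sigma yzu$, where $y,z,u$ are independent and uniform of lengths $64n-|\sigma|$, $4n$, and $60n$. Among the given words, choose the first $w$ that minimizes $\operatorname{dist}(G_n(p_w(z)),u)$.

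The expected loss of $Q$ is $1/2$ in every round after $\sigma$. The same is true of the chosen $P_w$ on $y$, because $w$ is independent of $y$. It is also true on $z$, where all the test predictors output $0$. The expected regret is therefore at least
$$
-|\sigma|+\mathbb E\max_w\bigl(30n-\operatorname{dist}(G_n(p_w(z)),u)\bigr).
$$
Two distinct polynomials $p_w$ agree at fewer than $2^n$ points, and there are fewer than $2^{2n}/2$ pairs. So with probability at least $1/2$, all the values $p_w(z)$ are distinct. Conditioning on $z$ and applying Lemma II.6 bounds the last expectation below by $(\kappa/2)\sqrt{60nk}\ge\kappa\sqrt{kn}$. ∎

**Theorem III.2 (List extraction).** There is a PR functional that maps each predictor $Q$ to a catalog $C[Q]$ such that:

(i) if $Q$ is a PR-superpredictor, then $C[Q]$ is sublinear;

(ii) if $Q$ has gauge $d$, then $C[Q]$ has gauge $d$.

*Proof.* For $|w|=2^n$, let the *score* $s_n(w)$ be the least $k\ge1$ for which some $\sigma$ with $|\sigma|\le\min\{k,n\}$ satisfies
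$$
\operatorname{Reg}_{128n}(Q,P_w,x)\le\sqrt{kn}\quad\text{for all $x$ of length $128n$ extending $\sigma$.}\tag{3}
$$
The value $k=128^2n$ always qualifies, so the score is found by a bounded search. Let $C_n$ list the first $2^n$ words in order of score, with ties broken lexicographically.

Fix an integer $c$ with $\kappa\sqrt c>2$, and suppose that $(c+2)k\le n$. For each $\sigma$ with $|\sigma|\le k$, fewer than $2^{ck}$ words satisfy (3). Otherwise Lemma III.1 would give one of them regret at least $\kappa\sqrt{ckn}-k>\sqrt{kn}$. There are fewer than $2^{k+1}$ such strings $\sigma$, so at most $2^{(c+2)k}$ words have score at most $k$. Hence
$$
\log\operatorname{rk}_n(f)\le(c+2)\,s_n(f_0^{2^n-1})\tag{4}
$$
whenever the right side is at most $n$.

Now let $f$ be PR. In case (ii), the closed sets
$$
F_j=\bigl\{X:\operatorname{Reg}_N(Q,P_f,X)\le j\sqrt{Nd(N)}\text{ for all }N\ge1\bigr\}
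$$
cover $2^\omega$. By the Baire category theorem, some $F_j$ contains all infinite extensions of some string $\sigma$. Since $d(128n)\le128\,d(n)$, for $n\ge|\sigma|$ we get
$$
s_n(f_0^{2^n-1})\le\max\{|\sigma|,\,(128j)^2d(n)\}.
$$
This is $o(n)$, so (4) applies for large $n$ and proves (ii).

In case (i), fix $\varepsilon>0$ and use instead the closed sets on which $\operatorname{Reg}_N(Q,P_f,X)\le\varepsilon N$ for all $N\ge j$. The same argument bounds the score by $\lceil(128\varepsilon)^2n\rceil$ for large $n$. The score is therefore $o(n)$, and (4) proves (i). ∎

## IV. Improving an Arbitrary Superpredictor

### A. Aggregation over a catalog

**Proposition IV.1.** There is a PR functional that maps each catalog $C$ to a predictor $A[C]$ such that, for every $R\in\mathcal Q_{\rm PR}^{\rm rat}$,
$$
\sup_X\operatorname{Reg}_N(A[C],R,X)\le
\begin{cases}
o\bigl(\sqrt{N\,b_R(N)}\bigr)&\text{if $C$ is sublinear,}\\[1mm]
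O\bigl(\sqrt{N\,d(b_R(N))}\bigr)&\text{if $C$ has gauge $d$.}
\end{cases}
$$

*Proof.* Fix a standard self-delimiting encoding of circuits whose length is polynomial in the number of gates, inputs, and outputs. Encode a level $n\in\mathbb D$ by $1^{\log n}0$. For $N\in\mathbb D$ with $N\ge2$, let $n'(N)$ be the least element of $\mathbb D$ that is at least $\log N$.

*The predictor.* For the epoch $I_N$ and integers $i,j\ge1$, define a candidate $R_{i,j}$ in two steps.

1. Parse the $i$th word of $C_{n'(N)}$ as a sequence of level codes. Let $n$ be the $(\log N)$th level obtained.
2. Parse the $j$th word of $C_n$ as a sequence of circuit codes. Predict with the $(\log N)$th circuit obtained.

If an entry is missing or the parsing does not produce an $N$-circuit, the candidate predicts $0$. The candidates are PR in $C$, uniformly in $N,i,j$.

The predictor $A[C]$ outputs $0$ in round $0$. In each epoch it starts afresh the weighting rule of Appendix A. On every initial part of $I_N$, that rule has regret at most
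$$
15\sqrt{Nk}\quad\text{against $R_{i,j}$, whenever $k\ge1$ is an integer and }i,j\le2^k.\tag{5}
$$

*The analysis.* Fix $R$. Let $\gamma_N$ encode the first smallest $N$-circuit within $1/N$ of $R$. It is found by a bounded search, so $f=\gamma_2\gamma_4\gamma_8\cdots$ is a PR sequence. Let $n(N)$ be the least level $n\ge n'(N)$ with $|\gamma_2\gamma_4\cdots\gamma_N|\le2^n$. Let $g$ be the concatenation of the codes of $n(2),n(4),\dots$. This sequence is PR as well.

Since $n(N)=O(N)$, the first $\log N$ codes in $g$ have total length $O(\log^2N)$. For large $N$ this is at most $N\le2^{n'(N)}$. Under either hypothesis on $C$, the ranks
$$
i=\operatorname{rk}_{n'(N)}(g),\qquad j=\operatorname{rk}_{n(N)}(f)
$$
are finite for large $N$. The candidate $R_{i,j}$ then uses $\gamma_N$, and its loss on any part of $I_N$ is within $1$ of the loss of $R$.

Now let the horizon $N$ be arbitrary. The epochs involved are the $I_M$ with $M<2N$, and for all of them
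$$
\log M\le n'(M)\le n(M)=O(b_R(N)).
$$
If $C$ has gauge $d$, then (5) applies with $k=O(d(b_R(N)))$ in all these epochs except a fixed finite number. If $C$ is sublinear and $\varepsilon>0$, it applies with $k\le\varepsilon b_R(N)$, except in a finite number of epochs depending on $\varepsilon$ and $R$. Summing over epochs with $\sum_M\sqrt M=O(\sqrt N)$ proves both bounds. ∎

**Theorem IV.2 (Improvement of regret).** There is a PR functional $Q\mapsto Q^\sharp$ with the following properties for every $R\in\mathcal Q_{\rm PR}^{\rm rat}$.

(i) If $Q$ is a PR-superpredictor, then so is $Q^\sharp$, and
$$
\sup_X\operatorname{Reg}_N(Q^\sharp,R,X)\le o\bigl(\sqrt{N\,b_R(N)}\bigr).
$$

(ii) If $Q$ has gauge $d$, then
$$
\sup_X\operatorname{Reg}_N(Q^\sharp,R,X)\le O\bigl(\sqrt{N\,d(b_R(N))}\bigr).
$$

In both bounds, $b_R(N)$ can be replaced by $\log N$ if $R$ has polynomial-size circuits, and by $m(N)+\log N$ if $R$ has memory $m$.

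*Proof.* Put $Q^\sharp=A[C[Q]]$ and combine Theorem III.2, Proposition IV.1, and (1). In case (i), $Q^\sharp$ is computable because $Q$ is, and its regret is sublinear because $b_R(N)=O(N)$. ∎

The conclusions are uniform in $X$, although the hypotheses are not.

### B. Nonstationary hidden Markov sources

Let $\mu$ be the observation law of a finite-state binary hidden Markov source. Assume that its initial distribution is rational and that its transition and emission probabilities are rational PR functions of time. Let $B_N(\mu,X)$ be the sum of the conditional Bayes errors in the first $N$ rounds.

For a predictor $Q$, let $\bar L_N(Q,X)$ be the corresponding sum of its conditional expected losses. Then $\bar L_N(Q,X)\ge B_N(\mu,X)$. The proof of [1, Thm. VI.3] shows that, for every computable $Q$ and every $\mu$-Martin-Löf random $X$,
$$
|L_N(Q,X)-\bar L_N(Q,X)|\le\sqrt{N\ln N}\quad\text{for all large }N.\tag{6}
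$$

**Corollary IV.3.** For every PR-superpredictor $Q$, every such $\mu$, and every $\mu$-Martin-Löf random $X$,
$$
|L_N(Q^\sharp,X)-B_N(\mu,X)|\le(1+o(1))\sqrt{N\ln N}.
$$

*Proof.* The lower bound on $L_N(Q^\sharp,X)$ follows from (6). For the upper bound, we approximate the Bayes rule by one with small circuits.

For $N\in\mathbb D$, round the initial distribution and the parameters of the first $N$ steps to probability vectors with denominator $N^4$. Let $\mu_N$ be the resulting law of the first $N$ symbols. A step-by-step coupling shows that its total variation distance from the true law is $O(N^{-3})$.

Let $P$ use the Bayes rule of $\mu_N$ during $I_N$. Then $P\in\mathcal P_{\rm PR}$. With the rounded parameters hard-wired, the forward recursion uses integers of $O(N\log N)$ bits. Hence $P$ has polynomial-size circuits.

Suppose that $|\sigma|\in I_N$ and $\mu[\sigma]>0$. The conditional expected loss of $P$ at $\sigma$ exceeds the Bayes error by at most
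$$
\frac1{\mu[\sigma]}\sum_{b\in\{0,1\}}\bigl|\mu[\sigma b]-\mu_N[\sigma b]\bigr|.
$$
Define the excess to be zero on null cylinders. Its sum over $I_N$ has expectation $O(N^{-2})$, so it exceeds $1$ with probability $O(N^{-2})$. These events are uniformly computable clopen sets. By the effective Borel–Cantelli lemma [14], $X$ belongs to only finitely many of them. Therefore $\bar L_N(P,X)\le B_N(\mu,X)+O(\log N)$ at all horizons. Now apply (6) to $P$, and Theorem IV.2(i) with $R=P$. ∎

## V. Optimality and Computational Separations

We construct a catalog from which no reduction obtains more than Proposition IV.1 provides. It is built from an enumeration of the PR sequences by inserting misleading entries.

### A. Dilations

**Definition V.1.** Let $D_n$ and $E_n$ be lists at level $n$. We call $D_n$ a *$K$-dilation* of $E_n$ if, whenever $Ki\le2^n$, the $i$th word of $E_n$ occurs among the first $Ki$ words of $D_n$. For families of lists, the condition is imposed at each level.

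Any $K$ lists have a common $K$-dilation: interleave them and keep the first $2^n$ entries. A $K$-dilation is also a $K'$-dilation for every $K'\ge K$.

As an oracle, a catalog is bounded by a fixed PR function. Induction on a scheme, with the oracle replaced by a monotone PR majorant, gives PR bounds on its values and queries that hold for all catalogs. From a PR functional we can thus effectively find a PR function $u(N)\ge N$ that bounds the levels consulted at horizon $N$. Here the inputs at horizon $N$ are the histories of length less than $N$ or, for a functional of two integers, the pairs of integers at most $N$. On these inputs, the output is a PR function of the input and the lists at levels up to $u(N)$.

Given a memory bound $m$ and a large $N\in\mathbb D$, put
$$
a=\Bigl\lfloor\frac{m(N/2)}4\Bigr\rfloor,\qquad T=\frac N4,\qquad M=2^aT,\qquad
\nu=\max\Bigl\{n\in\mathbb D:n\le\frac{\log M}{20}\Bigr\}.\tag{7}
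$$
Since $m(N)\le8a+8$, we have $m(N)+\log N\le8\log M$ for large $N$. Consequently,
$$
m(N)+\log N\le320\,\nu.\tag{8}
$$

A *base* is a choice of lists at the levels below $\nu$. A *segment* is a choice of lists at the levels from $\nu$ to $u(N)$. A base $\rho$ and a segment $D$ determine the outputs $\Phi^{\rho D}$ at horizon $N$. A list at level $n$ has $4^n$ bits, so
$$
\text{the number of bases is at most }2^{4^\nu}\le2^{M^{1/10}}.\tag{9}
$$
In the next two lemmas, $N_0\in\mathbb D$ is a sufficiently large absolute constant.

**Lemma V.2 (Defeating a predictor).** From a PR functional $\Phi$ and a memory bound $m$, one can effectively find $P\in\mathcal P_{\rm PR}$ with memory $m$ and the following property. Let $N\in\mathbb D$, $N\ge N_0$, $|\sigma|\le\log N$, and $1\le k\le\nu$. For every base $\rho$ and every segment $E$, there are a $2^k$-dilation $D$ of $E$ and an extension $x\in\{0,1\}^N$ of $\sigma$ such that
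$$
\operatorname{Reg}_N(\Phi^{\rho D},P,x)\ge\frac\kappa8\sqrt{Nk}.\tag{10}
$$

The proof is in Appendix B. Its idea is as follows. If $2^k$ well-separated choices of $P$ all failed for one base, a common dilation of the witnessing segments would compete with all of them, contrary to Lemma II.6. So few choices fail for each base, and (9) leaves a choice that works for every base.

**Lemma V.3 (Defeating an enumeration).** From a PR functional $\Psi(e,t)$ one can effectively find a PR binary sequence $f$ with the following property, where (7) is taken with $m=0$. Let $N\in\mathbb D$, $N\ge N_0$, and $e\le N$. For every base $\rho$ and every segment $E$, there are a $2$-dilation $D$ of $E$ and a round $t\in I_N$ with $\Psi^{\rho D}(e,t)\ne f_t$.

*Proof.* Say that $v\in\{0,1\}^{I_N}$ is *forced* for $(\rho,e)$ if there is a segment $E$ such that $\Psi^{\rho D}(e,\cdot)$ equals $v$ on $I_N$ for every $2$-dilation $D$ of $E$. Two segments have a common $2$-dilation, so at most one word is forced for each pair $(\rho,e)$. By (9), the number of pairs is at most $(N+1)2^{N^{1/10}}<2^{N/2}$.

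On $I_N$, let $f$ be the first word that is forced for no pair. Put $f_t=0$ for $t<N_0/2$. All searches have PR bounds, so $f$ is PR. ∎

### B. A superpredictor that admits no further improvement

**Theorem V.4 (Optimality).** There is an absolute constant $\delta>0$ such that the following holds. For every computable gauge $d$ and every infinite computable set $H\subseteq\mathbb D$, there is a PR-superpredictor $Q$ with three properties.

(i) For every $R\in\mathcal Q_{\rm PR}^{\rm rat}$, we have $\sup_X\operatorname{Reg}_N(Q,R,X)\le O(\sqrt{Nd(N)})$.

(ii) For every predictor $Q'$ that is PR in $Q$ and every memory bound $m$, there are $P\in\mathcal P_{\rm PR}$ with memory $m$ and a computable sequence $X$ such that
$$
\operatorname{Reg}_N(Q',P,X)\ge\delta\sqrt{N\,d\bigl(m(N)+\log N\bigr)}\tag{11}
$$
for infinitely many $N\in H$.

(iii) No function $U(e,t)$ that is PR in $Q$ has every PR binary sequence among its rows $U(e,\cdot)$.

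*Proof.* Let $f^{(1)},f^{(2)},\dots$ be an effective enumeration of the PR binary sequences. Let $E_n$ list the length-$2^n$ prefixes of the first $2^n$ of them. We build a computable catalog $C$ in which each $C_n$ is a $2^{d(n)}$-dilation of $E_n$, and we set $Q=A[C]$.

Since $d(n)=o(n)$, such a catalog satisfies $\operatorname{rk}_n(f^{(i)})\le i\,2^{d(n)}$ for each $i$ and all large $n$. So it has gauge $d$, and Proposition IV.1 gives (i). Everything that is PR in $Q$ is PR in $C$, so for (ii) and (iii) it suffices to consider functionals applied to $C$.

*The tasks.* Memory bounds can be listed effectively. Given any PR function $m$, put $m'(0)=0$ and
$$
m'(t)=\max\bigl\{m'(t-1),\ \min\{m(t),\,t,\,2m'(\lfloor t/2\rfloor)+2\}\bigr\}.
$$
Then $m'$ is a memory bound, and $m'=m$ if $m$ already was one. List all triples $(\Phi,m,\sigma)$ and all pairs $(\Psi,e)$, each infinitely often.

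*Construction of $C$.* Before stage $s$, a finite initial set of levels has been defined. Take the $s$th task, with $m=0$ if it is a pair. Choose $N\in H$ with $N\ge\max\{N_0,s\}$ so large that:

- $\nu$ exceeds all the levels already defined;
- $d(\nu)\le\nu$;
- $|\sigma|\le\log N$ for a triple, and $e\le N$ for a pair.

At the undefined levels below $\nu$, put $C_n=E_n$. This determines a base $\rho$.

For a triple, apply Lemma V.2 with $k=d(\nu)$ to the segment formed by the lists $E_n$. For a pair, apply Lemma V.3 to that segment. Find by finite search a dilation $D$ as provided by the lemma, and let $C$ agree with $D$ on its levels. At those levels $1\le d(\nu)\le d(n)$, so the dilation requirement holds. The construction is effective and defines every level.

*Verification.* Let $Q'=\Phi^C$, and let $P$ be the predictor of Lemma V.2 for $\Phi$ and $m$. By (8), $d(m(N)+\log N)\le512\,d(\nu)$. The stages for $(\Phi,m,\sigma)$ thus show that every $\sigma$ has arbitrarily long extensions, with lengths in $H$, that satisfy (11) with $\delta=\kappa/200$. Both $Q'$ and $P$ are computable and rational-valued. Searching for such extensions one after another gives the sequence $X$ in (ii).

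If $U=\Psi^C$, the stages for the pairs $(\Psi,e)$ make the sequence $f$ of Lemma V.3 differ from every row of $U$. This proves (iii). ∎

The bounds in Theorems IV.2(ii) and V.4(ii) have the same order for every memory bound. The case $m=0$ also gives optimality for polynomial-size circuits.

**Corollary V.5 (Strict hierarchy of rates).** For computable gauges $d$ and $d'$, the following are equivalent.

(a) For every PR-superpredictor $Q$ of gauge $d$, some predictor that is PR in $Q$ has gauge $d'$.

(b) $d=O(d')$.

*Proof.* Under (b), $Q$ itself has gauge $d'$. If (b) fails, then $d/d'$ is unbounded on $\mathbb D$, by the doubling condition. So it tends to infinity along some infinite computable $H\subseteq\mathbb D$. Apply Theorem V.4 with this $H$ and $m(t)=t$. ∎

The bound in Theorem IV.2(i) is also best possible.

**Corollary V.6.** Let $m$ be a memory bound. Let $r:\mathbb N\to\mathbb N$ be computable, with $r(N)=o\bigl(\sqrt{N(m(N)+\log N)}\bigr)$. There is a PR-superpredictor $Q$ such that no predictor PR in $Q$ has regret $O(r(N))$ on every sequence against every PR predictor with memory $m$.

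*Proof.* Compute increasing $N_1,N_2,\dots\in\mathbb D\setminus\{1\}$ with $r(N_i)^2\le4^{-i}N_ib_i$, where $b_i=m(N_i)+\log N_i$. Put
$$
d(n)=\Bigl\lceil\,\sum_{i\ge1}2^{-i}\min\{n,b_i\}\Bigr\rceil.
$$
The sum is an exactly computable rational. It is nondecreasing and concave in $n$, vanishes at $0$, and is $o(n)$. So $d$ is a computable gauge. Moreover, $N_i\,d(b_i)\ge2^i\,r(N_i)^2$. Apply Theorem V.4 with $H=\{N_i:i\ge1\}$. ∎

**Corollary V.7 (Optimal regret without enumeration).** There is a PR-superpredictor $Q$ with regret $O(\sqrt N)$ against each PR forecaster, uniformly in the sequence, such that no enumeration containing all PR binary sequences is PR in $Q$. Every deterministic predictor that is PR in $Q$ makes infinitely many errors on some PR sequence.

*Proof.* Take $d=1$ in Theorem V.4. For the second assertion we use the argument of [7]. Given a deterministic $P'$ that is PR in $Q$, continue each finite string by the successive predictions of $P'$. The resulting enumeration is PR in $Q$, and it contains every sequence on which $P'$ errs finitely often. It must omit some PR sequence. ∎

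## VI. Scope and Further Directions

The conversion uses exhaustive searches, and we make no claim of efficiency. It would be interesting to know how much of the improvement survives when the reduction and the experts are restricted to polynomial time.

The lower bound holds at infinitely many horizons in a prescribed infinite computable set of powers of two. This suffices to decide which computable rates can be guaranteed. We do not claim it at every large horizon.

The square roots in our bounds come from zero–one loss. Logarithmic loss leads to a corresponding question, which we have not treated.

## VII. Conclusions

A PR-superpredictor with regret $O(\sqrt{Nd(N)})$ can always be converted, by primitive-recursive means, into one with regret $O\bigl(\sqrt{N\,d(m(N)+\log N)}\bigr)$ against PR forecasters of memory $m$. For computable $d$, no better order can be guaranteed. Sublinear regret thus already gives nearly optimal regret against forecasters with small circuits, while against the full class each rate is a separate computational resource. Even the optimal rate does not imply access to an enumeration of the experts.

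## Appendix A. The Weighting Rule

We use standard multiplicative weights [3] in a form that keeps all quantities rational. Give finitely many experts positive initial weights $\pi_e$ with sum at most $1$. Predict the weighted average of their forecasts. After each round, multiply each weight by $1-\eta\ell$, where $\ell$ is that expert's loss and $0<\eta\le1/2$.

The loss is affine in the forecast. So when the aggregate has accumulated loss $L$, the total weight is at most $\exp(-\eta L)$. Also, $\ln(1-z)\ge-z-z^2$ on $[0,1/2]$. So after at most $N/2$ rounds, an expert with loss $L_e$ has weight at least $\pi_e\exp(-\eta L_e-\eta^2N/2)$. It follows that
$$
L-L_e\le\frac{\eta N}2+\frac{\ln(1/\pi_e)}\eta.\tag{12}
$$

For $1\le k\le N$, put $\eta_k=1/(2\lceil\sqrt{N/k}\,\rceil)$. This lies between $\frac14\sqrt{k/N}$ and $\frac12\sqrt{k/N}$. Let $A_k$ aggregate the $4^k$ candidates $R_{i,j}$ with $i,j\le2^k$, using uniform weights and rate $\eta_k$. By (12), its regret against each of them is at most $6\sqrt{Nk}$.

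Now aggregate $A_1,\dots,A_N$ with weights $1/(k(k+1))$ and rate $\eta_1$. Since $\ln(k(k+1))\le2\sqrt k$, the regret against $A_k$ is at most $9\sqrt{Nk}$. Adding the two bounds proves (5) for $k\le N$. For $k>N$, the bound in (5) exceeds the length of the epoch. The whole rule is primitive recursive in the candidates.

## Appendix B. Proof of Lemma V.2

Let $P$ output $0$ before round $N_0/2$. Suppose that $N\in\mathbb D$, $N\ge N_0$, and $P$ has been defined before round $N/2$. We extend it to $I_N$, using the parameters (7). Note that $2a\le N/4$, and that $2a\le m(t)$ for all $t\in I_N$.

*Step 1: Tables.* A *table* is a map $\tau:\{0,1\}^a\to\{0,1\}^T$. It defines an extension $P^\tau$ of $P$ to $I_N$ as follows.

- In an even round $t$, predict $x_{t-2a}$. If $a=0$, predict $0$.
- In the odd round $t=N/2+2j+1$, predict bit $j$ of $\tau(\alpha)$. The *address* $\alpha\in\{0,1\}^a$ is read from the $a$ even positions $t'$ in $[t-2a,t)$: the symbol $x_{t'}$ is placed in coordinate $t'/2\bmod a$. If $a=0$, the address is empty.

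Each $P^\tau$ respects the memory bound.

*Step 2: Closeness.* Fix $1\le k\le\nu$ and put $K=2^k$, so that $K^2\le M^{1/10}$. Call two tables $\tau,\tau'$ *close* if $\operatorname{dist}(\tau(\alpha),\tau'(\alpha))<T/4$ for at least $h=\lceil2^a/K^2\rceil$ addresses. Every table is close to itself.

We have $M\le2^{N/8}N$, so $eK^2\le e^{T/16}$ when $N_0$ is large. By (2), the fraction of tables close to a given one is at most
$$
\binom{2^a}h e^{-hT/8}\le\bigl(eK^2e^{-T/8}\bigr)^h\le e^{-hT/16}\le\exp\bigl(-M^{9/10}/16\bigr).\tag{13}
$$

*Step 3: No predictor competes with $K$ separated tables.* Suppose that no two of $\tau_1,\dots,\tau_K$ are close. Let $Q'$ be any predictor, and let $|\sigma|\le\log N$. We claim that
$$
\operatorname{Reg}_N(Q',P^{\tau_i},x)\ge\frac\kappa8\sqrt{Nk}\tag{14}
$$
for some $i$ and some extension $x$ of $\sigma$.

Generate $x$ at random. Start with $\sigma$ and fill the remaining positions below $N/2$ with fair bits. At the even positions of $I_N$, put $x_t=x_{t-2a}$, or $0$ if $a=0$. Fill the odd positions of $I_N$ with an independent uniform word $U\in\{0,1\}^T$.

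By periodicity, the address $\alpha$ is the same in all odd rounds. It is determined by the even positions in $[N/2-2a,N/2)$. These lie beyond $\sigma$, so $\alpha$ is uniform and independent of $U$.

For each pair of the tables, fewer than $2^a/K^2$ addresses give distance less than $T/4$. There are fewer than $K^2/2$ pairs. So with probability at least $1/2$, the words $\tau_i(\alpha)$ have pairwise distances at least $T/4$.

The rounds contribute to the regret in three ways.

- Before round $N/2$, all the $P^{\tau_i}$ agree. The expected regret of $Q'$ against them is at least $-|\sigma|$.
- In the even rounds of $I_N$, none of them errs.
- In the odd rounds of $I_N$, the expected loss of $Q'$ is $T/2$, and the loss of $P^{\tau_i}$ is $\operatorname{dist}(\tau_i(\alpha),U)$.

Conditioning on $\alpha$ and applying Lemma II.6 gives
$$
\mathbb E\max_i\operatorname{Reg}_N(Q',P^{\tau_i},x)\ge\frac\kappa2\sqrt{Tk}-\log N\ge\frac\kappa8\sqrt{Nk}
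$$
when $N_0$ is large. This proves (14).

*Step 4: Few tables fail.* Say that $\tau$ *fails* for $(\rho,\sigma,k)$ if there is a segment $E$ such that
$$
\operatorname{Reg}_N(\Phi^{\rho D},P^\tau,x)<\frac\kappa8\sqrt{Nk}
$$
for every $K$-dilation $D$ of $E$ and every extension $x\in\{0,1\}^N$ of $\sigma$.

Suppose that $K$ tables, no two of them close, fail for the same triple. Take a common $K$-dilation $D$ of their $K$ witnessing segments. Then $Q'=\Phi^{\rho D}$ contradicts (14).

Hence a maximal family of pairwise non-close tables that fail for the triple has fewer than $K$ members. Every failing table is close to one of them. By (13), the fraction of tables that fail for this triple is at most $K\exp(-M^{9/10}/16)$.

There are fewer than $2N\le8M$ choices of $\sigma$ and at most $M$ choices of $k$, and $K\le M$. Together with (9), this bounds the fraction of tables that fail for some triple by
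$$
8M^3\,2^{M^{1/10}}\exp\bigl(-M^{9/10}/16\bigr).
$$
Since $M\ge N/4$, this is less than $1$ when $N_0$ is large. None of the conditions imposed on $N_0$ depends on $\Phi$ or $m$.

*Step 5: Definition of $P$.* Extend $P$ to $I_N$ by the first table that fails for no triple. This gives exactly the property stated in the lemma.

The tables, bases, segments, and strings involved range over sets with PR bounds in $N$. The regrets are rational and are PR functions of these objects and of the part of $P$ already defined. Their comparison with $(\kappa/8)\sqrt{Nk}$ is decided by checking the sign and squaring. Thus $P$ is defined by course-of-values recursion with bounded searches. It is primitive recursive, and its scheme is obtained effectively from those of $\Phi$ and $m$. ∎
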